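# Size-Independent Convergence of Belief Propagation for Perturbed Strictly Convex Integral Flow with Bounded Degrees and Penalties

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Belief propagation (BP) is a local algorithm: after $N$ iterations, its estimate on an edge depends only on the data within distance $N$. It nevertheless solves several global optimization problems on graphs with cycles. It finds a unique optimum for bipartite matching [1], for minimum-cost flow [2], and, as Xu and Lu showed, for minimum convex-cost integral flow [3]. The bounds in [2], [3] are proportional to the number $n$ of vertices and inversely proportional to the cost of the cheapest residual cycle.

Random costs make very cheap cycles unlikely. For linear costs with densities at most $\phi$ on a network with $m$ edges, Brunsch, Cornelissen, Manthey and Röglin [4] proved that BP needs more than $N$ iterations with probability $O(n^2m\phi/N)$. For matching they obtained $O(nm\phi/N)$, and a lower bound $\Omega(n\phi/N)$. All these upper bounds take effect only after the messages have had time to cross the whole network, so they do not show that locality saves anything.

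Guarantees that do not depend on the size are known for matching in special geometries. Salez and Shah [5] proved one for BP on the random assignment problem. The locality of the optimal matching has been studied on the complete graph [6], on sparse random graphs [7], [8], on lattices [9], and, for exponential weights, on tree-like graphs and graphs of degree three [10]; see also the recent preprint [11] on bipartite graphs. Locality of the optimum does not by itself control BP on a graph with short cycles, because the computation tree then uses the same random costs many times.

In this paper we ask whether BP finds most of the exact optimal flow in a bounded number of iterations on an arbitrary network. We allow a vertex to violate flow conservation at a bounded price. Without some assumption of this kind the answer is negative, even on a cycle.

**Contributions:** We consider networks of bounded degree with arbitrary capacities, uniformly strictly convex edge costs, and convex imbalance penalties of bounded slope. Strict convexity is vacuous for unit capacities. Each edge cost is perturbed by an independent random linear term with a regular density, such as a Gaussian or uniform density of any fixed width. We prove the following.

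1. After $N$ iterations, BP has permanently found the exact optimal flow on all but an expected fraction $C/N$ of the edges, whatever the initial messages. The constant $C$ does not depend on the size, the topology or the capacities.
2. The rate $1/N$ is optimal. It is caused by short cycles, and its coefficient decays exponentially in the girth.
3. BP needs more than $N$ iterations on the whole network with probability $O(m/N)$, which is also optimal. For bipartite matching with bounded degrees and fixed regular densities, this closes the gap in $n$ left in [4].

To our knowledge, this is the first size-independent guarantee for BP for flows on arbitrary bounded-degree networks. The constants are very large, and we do not optimize them.

The main step shows that long paths in the optimal residual network are expensive, with exponentially small exceptions. It plays the role that the finiteness of the tree of reasonable moves plays in Wästlund's work [6]. Its proof uses an isolation argument in the spirit of [2], [4], and a count of local modifications in the spirit of Kesten's pattern theorem [12]. The modification is the new ingredient. It makes shortest residual paths end near prescribed vertices without changing the optimal flow.

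## II. MODEL AND BP ALGORITHM

Let $G=(V,E)$ be a finite directed graph with $m$ edges and no loops. Parallel edges are allowed. The set $E_v$ of edges at a vertex $v$ has size at most $D$, where $D\ge2$. Distances and girth refer to the underlying undirected multigraph.

A *flow* is a vector $x$ with $x_e\in\{0,\dots,u_e\}$, where $u_e\ge1$. Let $z_v(x)$ be the inflow minus the outflow at $v$. We minimize

$$
H(x)=\sum_{e\in E}f_e(x_e)+\sum_{v\in V}g_v(z_v(x)),\qquad f_e(i)=c_e(i)+\xi_e\, i. \tag{1}
$$

The graph, the capacities and the functions $c_e,g_v$ are deterministic. We make three assumptions, with positive parameters $\kappa,L,\phi$ and $\eta\le\kappa$.

**(A1)** $c_e(i+1)-2c_e(i)+c_e(i-1)\ge\kappa$ for $0<i<u_e$.

**(A2)** Each $g_v:\mathbb Z\to\mathbb R$ is convex, and $|g_v(z+1)-g_v(z)|\le L$.

**(A3)** The $\xi_e$ are independent, with densities $\rho_e$ satisfying $\sum_{j\in\mathbb Z}\sup_{[j,j+1]}\rho_e\le\phi$. Call $e$ *good* if $\rho_e\ge\eta$ throughout $[\xi_e-\eta,\xi_e+\eta]$, and *bad* otherwise. Each edge is bad with probability at most $D^{-32}$.

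The choice $g_v(z)=L|z+d_v|$ replaces the conservation constraint of [3], with supply $d_v$, by a price $L$ per unit of violation. Any convex cost satisfies (A1) after adding $\kappa i^2/2$. Assumption (A3) holds for small $\eta$ whenever the $\rho_e$ are translates of one almost everywhere continuous density for which the displayed sum is finite. This includes every Gaussian, uniform and exponential density.

Throughout, $C$ and $\alpha$ denote positive constants that depend only on $D,\kappa,L,\phi,\eta$ and may change from line to line.

We use the min-sum form of BP.

1. Choose arbitrary real initial messages $\mu^0_{e\to v}(x_e)$. They may depend on $\xi$.
2. For $t\ge1$ and each edge $e$ with endpoints $v,w$, set
$$
\mu^t_{e\to v}(x_e)=f_e(x_e)+\min_{(x_{e'})_{e'\in E_w\setminus e}}\Big\{g_w(z_w(x))+\sum_{e'\in E_w\setminus e}\mu^{t-1}_{e'\to w}(x_{e'})\Big\},
$$
and define $\mu^t_{e\to w}$ symmetrically.
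3. After $N\ge 1$ iterations, output on $e$ a minimizer of $b_e^N=\mu^N_{e\to v}+\mu^N_{e\to w}-f_e$.

## III. CONVERGENCE AND CORRECTNESS

### A. Residual Network

The residual network $G(x)$ has vertex set $V\cup\{o\}$ and the following arcs, with costs $c^x$.

- If $x_e<u_e$, there is an arc $e^+$ along $e$ of cost $f_e(x_e+1)-f_e(x_e)$.
- If $x_e>0$, there is an arc $e^-$ against $e$ of cost $f_e(x_e-1)-f_e(x_e)$.
- Each $v$ has an *exit* $v\to o$ of cost $g_v(z_v+1)-g_v(z_v)$ and an *entrance* $o\to v$ of cost $g_v(z_v-1)-g_v(z_v)$.

Arcs, walks and paths that avoid $o$ are called *inner*. Paths have no repeated vertices. If $e^+$ and $e^-$ are both present, their costs sum to at least $\kappa$. We use the standard criterion that $x$ is optimal if and only if $G(x)$ has no negative cycle [13, Ch. 14], regarding $g_v$ as the cost of an edge from $v$ to $o$.

Call $\xi$ *generic* if distinct flows have distinct costs and, in each $G(x)$, distinct paths from a vertex to $o$ have distinct costs. This excludes finitely many hyperplanes, so we assume it from now on.

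Let $x^*$ be the optimum. Let $p(v)$ be the cost of the cheapest path from $v$ to $o$ in $G(x^*)$, with $p(o)=0$, and let $F(v)$ be the first arc of that path. We call $F$ the *forest* of $\xi$. The *reduced cost* of an arc $a$ from $u$ to $u'$ is

$$
r(a)=c^{x^*}(a)+p(u')-p(u).
$$

**Lemma 1:** Every closed walk in $G(x^*)$ that contains an inner arc has positive cost. All reduced costs are nonnegative, those of $F$ vanish, and $|p(v)|\le L$ for all $v$.

*Proof:* A simple cycle containing an inner arc is either $e^+e^-$, of cost at least $\kappa$, or it turns $x^*$ into a different and hence more expensive flow. The remaining cycles $o\to v\to o$ have nonnegative cost by convexity. The claims about $r$ are the usual properties of shortest paths. The exit at $v$ gives $p(v)\le L$, and the entrance gives $p(v)\ge-L$. ∎

In particular, the cost and the total reduced cost of an inner walk differ by at most $2L$. Call an inner walk in $G(x^*)$ *cheap* if its cost is at most $2L$.

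We need one estimate to make the constants independent of the capacities. Fix $a\in\{e^+,e^-\}$ and a value $i$ of $x_e$ for which $a$ is present. The values of $\xi_e$ for which $a$ has cost in $[-6L,6L]$ form an interval. Let $\phi(a,i)$ be the supremum of $\rho_e$ on it. By (A1), the centers of these intervals for different $i$ are at least $\kappa$ apart. Each unit interval therefore meets at most $1+(12L+1)/\kappa$ of them, and

$$
\sum_i\phi(a,i)\le\Phi:=\Big(1+\frac{12L+1}{\kappa}\Big)\phi. \tag{2}
$$

### B. Main Theorem and Computation Tree

An edge $e$ is *unsettled at time $N$* if, for some $N'\ge N$ and some initial messages, $b^{N'}_e$ has a minimizer different from $x_e^*$.

**Theorem 1:** Assume (A1)–(A3) and that all degrees are at most $D$. Let $\gamma\ge2$ be the girth of $G$. For every $N\ge1$:

(i) The expected number of edges unsettled at time $N$ is at most
$$
Cm\Big(\exp(-\alpha N)+\frac{\exp(-\alpha\gamma)}{N}\Big).
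$$
In particular, the expected fraction of unsettled edges is $O(1/N)$, and the probability that any edge is unsettled is $O(m/N)$.

(ii) Each individual edge is unsettled at time $N$ with probability at most $CN^{-\alpha}$.

The computation tree $T_e^N$ has a copy of $e$ at level $0$. At each outer endpoint of an edge of level less than $N$, we attach copies of the other edges at that vertex. Edges of level less than $N$ carry their costs $f$, and their endpoints carry their penalties $g$. Edges of level $N$ carry the initial messages, and their outer endpoints carry no penalty. By induction on $N$, $b^N_e(i)$ is the minimum cost of a flow on $T_e^N$ with value $i$ at the root.

The next lemma adapts the tree argument of [2], [3].

**Lemma 2:** If $e$ is unsettled at time $N$, then $G(x^*)$ contains an inner walk with $N$ arcs, beginning or ending with an arc of $e$, all of whose subwalks are cheap.

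*Proof:* A longer walk can be truncated, so we may take $N'=N$. Let $y$ be an optimal flow on $T_e^N$ whose root value differs from $x^*_e$, and lift $x^*$ to the tree. Orient each edge on which they differ in the direction in which $y$ carries more flow. Each oriented edge projects to an arc of $G(x^*)$.

Extend the root arc forward along oriented edges. Stop at a vertex $t$ with $z_t(y)>z_t(x^*)$, or after an edge of level $N$. If $z_t(y)\le z_t(x^*)$ at the vertex just entered, some oriented edge leaves it, so the extension is possible. Extend backward in the same way, stopping at a vertex $s$ with $z_s(y)<z_s(x^*)$ or after an edge of level $N$.

Let $Q$ be a subpath of the result with all levels less than $N$. Push one unit of $y$ backward along $Q$. By convexity, the edge costs change by at most $-c^{x^*}(Q)$, and the two penalties change by at most $2L$ in total. Since $y$ is optimal, $Q$ projects to a cheap walk. This proves the lemma if either extension reaches level $N$.

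Otherwise take $Q$ to be the whole path from $s$ to $t$. By convexity of $g_s$ and $g_t$, the push changes the total cost by at most

$$
-\big[c^{x^*}(o\to s)+c^{x^*}(Q)+c^{x^*}(t\to o)\big].
$$

This is negative by Lemma 1, contradicting the optimality of $y$. ∎

The theorem rests on the following estimate, which is proved in Section IV.

**Lemma 3:** For every vertex $v$ and every $k\ge1$, the expected number of cheap paths with $k$ arcs that start at $v$ is at most $C\exp(-\alpha k)$. The same holds for paths that end at $v$.

The second statement follows from the first. Reversing all edges and replacing $g_v(z)$ by $g_v(-z)$ preserves the assumptions and reverses the residual network.

### C. Proof of the Main Theorem

*Proof:* By enlarging $C$, we may assume that $N$ is large, and in particular that $N>16L/\kappa$. Let $S$ be the set of vertices at which there starts a walk with $N$ arcs and only cheap subwalks. By Lemma 2, every unsettled edge has an endpoint in $S$ or in the analogous set for the reversed network. It suffices to bound $\mathbb E|S|$ and $\mathbb P(v\in S)$.

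A *lasso* is a pair $(P,a)$ with the following properties:

- $P$ is a cheap path.
- $a$ is an inner arc of $G(x^*)$ from the last vertex of $P$ to an earlier one, on an edge that $P$ does not use.
- The cycle $Z$ closed by $a$ satisfies
$$
0<c^{x^*}(Z)\le\min\{4L,\ 8L|Z|/N\}. \tag{3}
$$

Since $0\le r(a)\le c^{x^*}(Z)$, the closing arc has cost in $[-6L,6L]$.

Let $k\le\lceil N/2\rceil$ and $v\in S$. We claim that *either a cheap path with $k$ arcs starts at $v$, or a lasso whose path has fewer than $k$ arcs starts at $v$.*

Follow the walk from $v$ and erase cycles as they are formed. Erased cycles have positive cost, so the current path is always cheap. Suppose it never has $k$ arcs. Then the final path has fewer than $N/2$ arcs, and its cost is at least $-2L$. The erased cycles therefore have total length more than $N/2$ and total cost at most $4L$, so one of them satisfies (3). It is not of the form $e^+e^-$, because $16L/N<\kappa$. The path just before this cycle closes, together with the closing arc, is the required lasso.

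We now count lassos by their closing arc. Fix an arc $a$ of an edge $e$ and a value $i$. Let $G_{e,i}$ be the network obtained by deleting $e$ and shifting the penalties at its endpoints to account for a flow $i$ on $e$. This network satisfies the same assumptions, and its data do not involve $\xi_e$. On the event $x_e^*=i$, its optimum is the restriction of $x^*$, and its optimal residual network is $G(x^*)$ without the arcs of $e$.

Condition on the noise outside $e$. Let $P$ be a cheap path of $G_{e,i}$ with $j$ arcs that ends at the tail of $a$ and visits its head. Then $j\ge\gamma-1$. The cost of the cycle closed by $a$ is $\pm\xi_e$ plus a known quantity. Hence the conditional probability that $x^*_e=i$ and $(P,a)$ is a lasso is at most $\phi(a,i)\,8L(j+1)/N$.

Apply Lemma 3 to $G_{e,i}$, and sum over $i$ using (2) and over the $2m$ choices of $a$. The expected number of lassos is at most

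$$
2m\Phi\sum_{j\ge\gamma-1}C\exp(-\alpha j)\,\frac{8L(j+1)}N. \tag{4}
$$

After adjusting the constants, this is at most $Cm\exp(-\alpha\gamma)/N$. There are at most $2m$ non-isolated vertices, so the claim with $k=\lceil N/2\rceil$ and Lemma 3 give (i).

For (ii), take $k=\lceil\log N/(2\log D)\rceil$. There are at most $2D^k$ sequences of at most $k$ edges starting at $v$. By the same conditioning on the closing arc, each is a lasso with probability at most $8L\Phi k/N$. Thus

$$
\mathbb P(v\in S)\le C\exp(-\alpha k)+16L\Phi kD^k/N.
$$

Since $D^k\le D\sqrt N$, this is bounded by a constant times a negative power of $N$. ∎

## IV. LONG RESIDUAL PATHS ARE EXPENSIVE

This section proves Lemma 3. Call an inner arc of $G(x^*)$ a *jump* if it is not in $F$. We first show that a cheap path is unlikely to contain many jumps. We then show that a path with few jumps is unlikely to be long.

### A. Near Ties

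**Lemma 4:** Let $0<\delta\le\min\{\kappa/2,L\}$, and let $J$ be a fixed set of possible inner arcs on distinct edges. The probability that every $a\in J$ is a jump with $r(a)\le\delta$ is at most $(\Phi\delta)^{|J|}$.

*Proof:* On this event, the arc opposite to $a\in J$, if present, has reduced cost at least $\kappa-\delta>0$. So $F$ uses no edge of $J$.

Condition on the noise outside $J$, and specify the values $i_a$ of $x^*$ on the edges of $J$. These data determine $x^*$, as the optimum with those edges frozen. On the event in question they also determine $p$, as the distance to $o$ in the residual network with those edges deleted.

Each condition $0\le r(a)\le\delta$ therefore confines the noise on the edge of $a$ to a known interval of length $\delta$. It also forces $|c^{x^*}(a)|\le3L$. The conditional probability is at most $\prod_{a\in J}\phi(a,i_a)\delta$. Sum over the $i_a$ using (2). ∎

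### B. Creating Exits

Put $h=\lfloor2L/\eta\rfloor+1$ and $R=2h$, and let $B(w)$ be the ball of radius $R$ around $w$. Call $w$ *nice* if every undirected path with $R$ edges starting at $w$ contains at least $h$ good edges. This depends only on the edges inside $B(w)$. By a union bound,

$$
\mathbb P(w\text{ is not nice})\le D^{2h}\,2^{2h}\,D^{-32h}\le D^{-28h}. \tag{5}
$$

Call a set *separated* if its vertices are at pairwise distance more than $2R$.

Let $W$ be a separated set of nice vertices. Set $\eta_e=\eta$ on good edges and $\eta_e=0$ on bad edges. For an inner arc $a$ of $e$ put $\eta_a=\eta_e$, and for an exit put $\eta_a=0$. Let $\ell(w,u)$ be the least number of good edges on an undirected path from $w$ to $u$, and define

$$
\theta(u)=\eta\sum_{w\in W}\max\{h-\ell(w,u),0\}.
$$

By niceness, the term for $w$ vanishes at distance $R$ or more from $w$. So every edge touching its support lies inside $B(w)$, and these balls are disjoint. Consequently $\theta$ changes by at most $\eta_e$ across an edge $e$. Also $\theta(w)=\eta h>2L$ for $w\in W$.

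We will raise the potentials by $\theta$, except where a nearby exit prevents it.

**Lemma 5:** There are a noise vector $\xi'$, a forest $F'$, and sets $K_w$ with $w\in K_w\subseteq B(w)$ for $w\in W$, with the following properties. Write $K=\bigcup_wK_w$.

(a) $\xi'$ differs from $\xi$ only on good edges inside the balls $B(w)$, and by at most $\eta$ on each.

(b) If $\xi'$ is generic, its optimum is $x^*$ and its forest is $F'$.

(c) $F'=F$ outside $K$. The $F'$-path from a vertex of $K_w$ stays in $K_w$ until it takes an exit.

(d) $\xi'=T\xi$ for an affine map $T$ of determinant $1$. This map is determined by $x^*,F,F',W$ and one *record* for each $w\in W$. The record of $w$ includes $K_w$ and the restriction of $F$ to $K_w$. Given a vertex of $B(w)$, there are at most $M=M(D,h)$ possibilities for $w$ together with its record.

*Proof:* Let $\lambda(u)$ be the distance from $u$ to $o$ in $G(x^*)$ with arc lengths $r(a)+\eta_a$. Then $0\le\lambda(u)\le r(u\to o)\le2L$. Define

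$$
K=\{u:\lambda(u)<\theta(u)\},\qquad K_w=K\cap B(w),\qquad q=\min\{\lambda,\theta\},\qquad q(o)=0.
$$

Then $W\subseteq K$. For $u\in K$, let $F'(u)$ be the first arc of a path attaining $\lambda(u)$, with ties broken by a fixed rule. For $u\notin K$, let $F'(u)=F(u)$.

If $u\in K$ and $a=F'(u)$ is an inner arc with head $u'$, then

$$
\lambda(u')\le\lambda(u)-\eta_a<\theta(u)-\eta_a\le\theta(u').
$$

So $u'\in K$, and it lies in the same ball as $u$. A cycle of $F'$ inside $K$ would have length zero, contrary to Lemma 1. A cycle outside $K$ would be a cycle of $F$. Thus $F'$ is acyclic, and (c) holds.

For every inner arc $a$ from $u$ to $u'$ we have

$$
q(u)-q(u')\le r(a)+\eta_a, \tag{6}
$$

because both $\lambda$ and $\theta$ satisfy this inequality.

We now choose $\xi'$. Write $\sigma(e^\pm)=\pm(\xi'_e-\xi_e)$. With noise $\xi'$ and potential $p+q$, the reduced cost of an inner arc becomes

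$$
r'(a)=r(a)+\sigma(a)+q(u')-q(u).
$$

Since $F'$ is acyclic, each edge falls under exactly one of three cases.

1. *The edge carries $a=F'(u)$ with $u\in K$.* Set $\sigma(a)=\eta_a$. Then $r'(a)=0$, because $q=\lambda$ at both ends.

2. *The edge carries $a=F'(u)=F(u)$ with $u\notin K$.* Set $\sigma(a)=q(u)-q(u')$, so that $r'(a)=0$. By (6), $\sigma(a)\le\eta_a$. Also $\sigma(a)\ge\theta(u)-\theta(u')\ge-\eta_a$.

3. *The edge $e$ carries no arc of $F'$.* The values of $\xi'_e-\xi_e$ for which its residual arcs have $r'\ge0$ form a closed half-line, or a closed interval of length at least $\kappa\ge\eta$. By (6), this set meets $[-\eta_e,\eta_e]$. It therefore contains one of $0,\eta_e,-\eta_e$, and we choose the first of these that it contains.

In cases 1 and 2, the opposite arc, if present, has $r'\ge\kappa$. An entrance to $u$ has new reduced cost $r+q(u)\ge0$. An exit from $u$ has new reduced cost $r-q(u)\ge r-\lambda(u)\ge0$. Equality holds if that exit is $F'(u)$: either $u\in K$ and $q(u)=\lambda(u)=r$, or $u\notin K$ and $r=q(u)=0$.

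All new reduced costs are thus nonnegative, and those of $F'$ vanish. So $x^*$ remains optimal and the $F'$-paths are shortest paths, which proves (b). Bad edges are unchanged, and so are edges with $\theta=0$ at both ends. This proves (a).

For (d), call an edge *entering* if it is in case 2 with $u'\in K$. On every other edge, $\xi'_e-\xi_e\in\{0,\pm\eta\}$. Let the record of $w$ list:

- the set $K_w$ and the restriction of $F$ to it;
- the values of $\theta$ on $B(w)$, which lie in $\{0,\eta,\dots,h\eta\}$;
- the shifts on the non-entering edges inside $B(w)$.

The number of possibilities is bounded in terms of $D$ and $h$.

On an entering edge, $\sigma(a)=\theta(u)-\lambda(u')$, and

$$
\lambda(u')=\sum_{a'\text{ on the }F'\text{-path from }u'}\big(c^{x^*}(a')+\eta_{a'}\big)\;-\sum_{a'\text{ on the }F\text{-path from }u'}c^{x^*}(a').
$$

The numbers $\eta_{a'}$ here are recorded, by case 1. Hence $\sigma(a)$ is an affine function of $\xi$ determined by the stated data.

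The first sum involves no entering edge, since its path stays in $K$. The entering edges in the second sum lie strictly later than $a$ on an $F$-path to $o$. Order the coordinates with the non-entering edges first, followed by the entering edges in order of increasing depth in $F$. The linear part of $T$ is then triangular with unit diagonal. ∎

### C. Paths with a Prescribed Pattern

Number the edges at each vertex by $1,\dots,D$. A *pattern* $\pi\in\{0,1,\dots,D\}^k$ defines a walk from $v$ as follows. At step $i$ the walk follows $F$ if $\pi_i=0$, and otherwise traverses edge number $\pi_i$ in either direction. Let $A_\pi$ be the event that all $k$ steps exist, none is an exit, and no vertex is repeated.

**Lemma 6:** If $\pi$ has $s$ nonzero entries, then $\mathbb P(A_\pi)\le C\,2^s\exp(-\alpha k)$.

*Proof:* On $A_\pi$, let $\Gamma$ be the resulting path. We make many modifications along $\Gamma$ at once, and show that their locations can be recovered cheaply from the outcome.

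*Step 1: many nice vertices.* Choose a maximal separated subset $Y$ of the vertices of $\Gamma$ that contains $v$. Then $|Y|\ge\nu_0:=\lceil k/D^{2R+1}\rceil$.

The set $Y$ is connected in the graph that joins vertices at distance at most $4R+1$. That graph has degree at most $D^{8h+2}$. By the standard count of connected sets, at most $(3D^{8h+2})^\nu$ of its connected sets of size $\nu$ contain $v$.

Niceness is independent across a separated set. By (5), the probability that some connected separated set of size $\nu$ containing $v$ has at least $\nu/2$ vertices that are not nice is at most

$$
(3D^{8h+2})^\nu\,2^\nu D^{-14h\nu}\le2^{-\nu}.
$$

Sum over $\nu\ge\nu_0$. After removing from $A_\pi$ an event of probability at most $2^{1-\nu_0}$, we are left with an event $A'$ on which $\Gamma$ contains a separated set of $\nu_1=\lceil\nu_0/2\rceil$ nice vertices. Select such a set by a fixed rule.

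*Step 2: few preimages.* Fix $j\le\nu_1$. For $\xi\in A'$ and each $j$-element subset $W$ of the selected set, let $\xi'$ be given by Lemma 5. We claim that each generic $\xi'$ arises from at most $2^s(2M)^j$ pairs $(\xi,W)$.

Order $W$ as $w_1,\dots,w_j$ according to the time $t_i$ at which $\Gamma$ first visits $K_{w_i}$. Let $s_i$ be the number of nonzero entries among $\pi_1,\dots,\pi_{t_i}$. The sequence $0\le s_1\le\dots\le s_j\le s$ has at most $\binom{s+j}{j}\le2^{s+j}$ possibilities. Fix it.

Let $F_i$ agree with $F'$ on $K_{w_i}\cup\dots\cup K_{w_j}$ and with $F$ elsewhere. Then $F_1=F'$ is known from $\xi'$, and $F_{j+1}=F$.

Suppose $F_i$ is known. Run $\pi$ from $v$, using $F_i$ in place of $F$, through its $s_i$-th nonzero entry. From then on, follow $F_i$ until an exit. This walk agrees with $\Gamma$ up to time $t_i$, because $F_i=F$ at all earlier vertices of $\Gamma$. By Lemma 5(c), it then stays in $K_{w_i}$.

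Its last vertex before $o$ is therefore a known vertex of $B(w_i)$. There are at most $M$ choices for $w_i$ and its record, and each determines $F_{i+1}$.

After $j$ rounds we know $F$, $W$ and all the records. The vector $\xi'$ determines $x^*$ and $F'$. So we know $T$, and hence $\xi=T^{-1}\xi'$. This proves the claim.

*Step 3: comparison of measures.* Let $\rho$ be the joint density of the noise. A ball contains at most $b=D^{R+2}$ edges. By Lemma 5(a) and the definition of a good edge,

$$
\rho(\xi)\le(\phi/\eta)^{bj}\rho(\xi').
$$

By Lemma 5(d), the pairs $(\xi,W)$ split into finitely many measurable pieces, on each of which $W$ is fixed and $\xi\mapsto\xi'$ is a volume-preserving affine map. In particular, non-generic $\xi'$ come from a null set. Changing variables on each piece and applying Step 2 gives

$$
\binom{\nu_1}{j}\mathbb P(A')\le2^sM_1^{\,j},\qquad M_1=2M(\phi/\eta)^b.
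$$

Take $j=\lfloor\nu_1/(2M_1)\rfloor$. Then $\binom{\nu_1}{j}\ge(2M_1)^j$, so $\mathbb P(A')\le2^{s-j}$. Both $j$ and $\nu_0$ grow linearly in $k$, and the lemma follows. ∎

### D. Proof of Lemma 3

*Proof:* Let $\alpha_0$ be the exponent in Lemma 6. Choose $\varepsilon>0$ so small that, for all $k$,

$$
\sum_{s\le\varepsilon k}\binom ks(2D)^s\le\exp(\alpha_0k/2).
$$

Each inner path from $v$ with $k$ arcs and $s$ jumps is the walk of a pattern with $s$ nonzero entries, and different paths have different patterns. By Lemma 6, the expected number of such paths with $s\le\varepsilon k$ is at most $C\exp(-\alpha_0k/2)$.

Next choose $\delta\le\min\{\kappa/2,L\}$ with $2D(\Phi\delta)^{\varepsilon/2}\le1/2$. A cheap path has total reduced cost at most $4L$, so at most $4L/\delta$ of its arcs have $r>\delta$. Let $k\ge8L/(\varepsilon\delta)$. A cheap path with more than $\varepsilon k$ jumps then has at least $\varepsilon k/2$ jumps with $r\le\delta$.

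There are at most $D^k$ paths from $v$ with $k$ edges, and $2^k$ subsets of the arcs of each. By Lemma 4, the expected number of cheap paths with more than $\varepsilon k$ jumps is at most

$$
D^k2^k(\Phi\delta)^{\varepsilon k/2}\le2^{-k}.
$$

The finitely many smaller values of $k$ are absorbed into $C$. ∎

## V. SHARPNESS AND RELATION TO OTHER FLOW PROBLEMS

We first show that the rate in Theorem 1(i) cannot be improved. As in the lower bound of [4], the obstruction is a short cycle whose cost is nearly zero.

**Proposition 1:** There are networks satisfying (A1)–(A3) with fixed parameters, for every even $m$, on which BP with zero initial messages is wrong at time $N$ on at least $m/(128N)$ edges in expectation. On these networks it is wrong somewhere with probability $\Omega(\min\{1,m/N\})$.

*Proof:* Take $m/2$ disjoint directed cycles of length two, with unit capacities, $c_e=0$, $g_v(z)=3|z|$, and noise uniform on $[-1,1]$. In one cycle, consider the event

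$$
-\tfrac34\le\xi_1\le-\tfrac12,\qquad 0<\xi_1+\xi_2<\tfrac1{4N}.
$$

It has probability $1/(64N)$, and on it the optimal flow on this cycle is zero.

For one of the two choices of root, the computation tree is a path whose levels below $N$ contain $N$ copies of edge 1 and $N-1$ copies of edge 2. The all-one flow on it costs $(N-1)(\xi_1+\xi_2)+\xi_1<0$. In a nonconstant flow, each maximal run of ones has edge cost at least $-1$ and incurs a penalty of at least $3$. So the all-one flow is the unique optimum, and BP outputs $1$ at the root. The cycles are independent, which gives both claims. ∎

The slow rate belongs to BP. The optimum itself is exponentially local. Call a flow *$k$-optimal at $e$* if it cannot be improved by changing only edges whose endpoints both lie within distance $k$ of an endpoint of $e$.

**Corollary 1:** Under the assumptions of Theorem 1, with probability at least $1-C\exp(-\alpha k)$, every flow that is $k$-optimal at $e$ agrees with $x^*$ on $e$.

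*Proof:* Suppose $y$ is $k$-optimal at $e$ and $y_e\ne x^*_e$. Flow decomposition of $y-x^*$ gives either a cycle through $e$, or a path through $e$ from a vertex $s$ with $z_s(y)<z_s(x^*)$ to a vertex $t$ with $z_t(y)>z_t(x^*)$.

If this cycle or path lay in the neighborhood of radius $k$, pushing one unit of $y$ back along it would lower the cost, as in Lemma 2. So it leaves the neighborhood. It then contains a path with $k$ arcs inside the neighborhood that starts or ends at an endpoint of $e$. Pushing back along this path shows that it is cheap. Apply Lemma 3. ∎

Thus, if each edge solves the problem on its neighborhood of radius $O(\log m)$, the exact global optimum is obtained with high probability.

**Remark 1 (matching):** Consider maximum-weight $b$-matching on a bipartite graph of bounded degree, with weights $w_e\in[0,1]$ such that $\xi_e=-w_e$ satisfies (A3). Orient the edges from left to right, take $u_e=1$ and $c_e=0$, and charge $2$ for each selected edge at $v$ in excess of $b_v$. Removing an edge at an overloaded vertex strictly lowers the cost, both in $G$ and in a computation tree with zero initial messages. So the optimum and the BP estimates are the same as with hard degree constraints.

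Theorem 1 then gives a tail bound $O(n/N)$ for the convergence time. This matches the lower bound of [4] in $n$ and $N$, though not in $\phi$.

**Remark 2 (exact conservation):** The bound on the penalties cannot be dropped. Take a directed cycle of length $n$ with unit capacities, exact conservation, zero supplies, and costs uniform on $[-1,1]$. The optimal flow is all-one or all-zero according to the sign of the sum of all costs. With zero initial messages, the estimate of BP on an edge after $N$ iterations depends on at most $2N-1$ costs. For fixed $N$, it is therefore wrong with probability tending to $1/2$ as $n\to\infty$.

## VI. CONCLUSION

We have shown that, for randomly perturbed strictly convex integral flow with bounded degrees and bounded imbalance prices, BP finds the exact optimum on all but an expected $\varepsilon$-fraction of the edges in $O(1/\varepsilon)$ iterations, on networks of any size. The rate is optimal, and the slowly converging edges are accounted for by short, nearly tied residual cycles.

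Two questions remain open here. The first is whether strict convexity can be removed. Our proof does not cover linear costs with capacities larger than one, because Lemma 5 needs slack between the two residual arcs of an edge. The second is whether the result holds for all bounded densities, without the local lower bound in (A3).

## REFERENCES

[1] M. Bayati, D. Shah, and M. Sharma, "Max-product for maximum weight matching: Convergence, correctness, and LP duality," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[2] D. Gamarnik, D. Shah, and Y. Wei, "Belief propagation for min-cost network flow: Convergence and correctness," *Operations Research*, vol. 60, 2012.

[3] J. Xu and Z. Lu, "Belief propagation for minimum convex-cost integral network flow," manuscript, The University of Texas at Austin.

[4] T. Brunsch, K. Cornelissen, B. Manthey, and H. Röglin, "Smoothed analysis of belief propagation for minimum-cost flow and matching," arXiv:1211.3299.

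[5] J. Salez and D. Shah, "Belief propagation: An asymptotically optimal algorithm for the random assignment problem," *Math. Oper. Res.*, vol. 34, 2009.

[6] J. Wästlund, "Replica symmetry of the minimum matching," *Ann. of Math.*, vol. 175, 2012.

[7] D. Gamarnik, T. Nowicki, and G. Swirszcz, "Maximum weight independent sets and matchings in sparse random graphs," *Random Structures & Algorithms*, vol. 28, 2006.

[8] M. Kang and M. Liu, "Uniqueness and locality of the ground state of the disordered monomer-dimer models on independently weighted unimodular Bienaymé-Galton-Watson trees," arXiv:2603.19003.

[9] K. Krishnan and G. Ray, "Uniqueness and CLT for the ground state of the disordered monomer-dimer model on $\mathbb Z^d$," preprint, 2024.

[10] W.-K. Lam and A. Sen, "Correlation decay for maximum weight matchings on sparse graphs," arXiv:2511.18861.

[11] "Disordered monomer-dimer ground states on bipartite graphs," arXiv:2612.23299.

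[12] H. Kesten, "On the number of self-avoiding walks," *J. Math. Phys.*, vol. 4, 1963.

[13] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.
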